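\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textit{Proof:}}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Full Information Asymmetry in Episodic Markov Decision Processes: A Black-Box Reduction and an Exponential Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $M$ players controls an episodic Markov decision process (MDP). The players see the state but not each other's actions, and each receives an independent sample of the reward. They may share a random seed beforehand but cannot communicate. We show that such a team can run \emph{any} centralized learner, on arbitrary state spaces and dynamics, provided the rewards can be predicted online. If the learner has regret $\sqrt{\Gamma n}$ in $n$ episodes and the cumulative squared prediction error is $D$, the team has regret $\tilde O(D\sqrt{\Gamma K})$ in $K$ episodes. The overhead in $M$ is polylogarithmic. For linear MDPs of dimension $d$ and horizon $H$ this gives $\tilde O(d^2H^3\sqrt K)$, however many joint actions there are. We also show that the factor $D$ cannot be replaced by $D^a$ for any $a<1/2$. In particular, there are two-player MDPs in which a central controller, or a team that shares either actions or rewards, has regret $O(t)$, while a team that shares neither has linear regret for $2^{\Omega(t)}$ episodes. If one-way functions exist, polynomial-time teams can fail even when $D$ is small.
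\end{abstract}

\begin{IEEEkeywords}
cooperative reinforcement learning, information asymmetry, function approximation, black-box reductions, consensus, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Reinforcement learning theory offers many algorithms for a single controller that chooses the joint action and sees the reward. Teams of robots, transmitters or laboratories often have no such controller. Each member sets one coordinate of the action and takes its own noisy measurement of the outcome.

Chang et al.\ \cite{chang2021} introduced three information structures for such teams in bandit problems. Xu, Bi and Chang \cite{xu2026} carried them over to tabular episodic MDPs. In the hardest one, Problem~C, both actions and rewards are private. For this problem they give an explore-then-commit bound of order $T^{2/3}$ over $T$ steps and ask whether $\sqrt T$ is possible. They also point to function approximation as the way to avoid paying for exponentially many joint actions.

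A more basic question lies behind both: when a central controller can learn a class of MDPs, can a team learn it at comparable cost? The difficulty is that learners react to noise. Two copies of a learner that see different rewards soon choose different policies, and from then on no player knows which joint action was taken.

The answer turns on how hard the rewards are to predict. When they are predictable, the players can manufacture a common stream of artificial rewards with the right distribution. When they are not, the states can reveal everything the team needs while giving it no way to agree.

\paragraph{Our Contributions}
\begin{itemize}
\item We reduce Problem~C to centralized learning plus online regression (Theorem~\ref{thm:main}). The reduction preserves square-root regret and assumes nothing about the dynamics. To our knowledge it gives the first such guarantee for Problem~C with function approximation (Corollary~\ref{cor:linear}).

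\item The reduction has two parts. \texttt{mSim} runs the learner successfully with probability $1/2$ (Theorem~\ref{thm:sim}). \texttt{mVote} turns \emph{any} protocol that has low regret with probability $1/2$ into one that has low regret with high probability (Theorem~\ref{thm:vote}).

\item We prove that Problem~C can be exponentially harder than the problems with shared actions or shared rewards, and that a polynomial dependence on the prediction error is necessary (Theorem~\ref{thm:lower}). The gap is never more than exponential (Proposition~\ref{prop:exp}), and it has a computational counterpart (Corollary~\ref{cor:crypto}).
\end{itemize}

\paragraph{Role of $M$}
In a large team, one player's action may have almost no effect on the reward, so a leader may be unable to signal. Our protocols have no leader. The number of players enters the overhead only through $\log M$.

\paragraph{Organization}
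The model is in Section~\ref{sec:prelim}, the reduction in Section~\ref{sec:main} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:aux} states the supporting lemmas and Section~\ref{sec:related} reviews earlier work. The Appendix contains complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multi-Player Episodic MDP Model}

The MDP has an arbitrary state space $\mathcal S$, a finite joint action space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_M$, horizon $H$ and a fixed initial state. Taking $\bm a$ in state $x$ at step $h$ leads to a state drawn from $\mathbb P_h(\cdot\mid x,\bm a)$. Each player receives a reward in $[0,1]$ with mean $r_h(x,\bm a)$. Given $(h,x,\bm a)$, the rewards are independent of the past and of the next state.

A player can privately replace a reward $X$ by a Bernoulli variable with mean $(1+2X)/4$. This halves every difference in value. We therefore assume that \emph{rewards are Bernoulli with means in $[1/4,3/4]$}, and all hypotheses refer to the MDP in this form. We write $\Ber(y;s)=s^y(1-s)^{1-y}$, and $\|\cdot\|$ is the Euclidean norm.

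\subsection{Regret and Information Asymmetry Models}

Before episode $k$, each player $i$ chooses a map $[H]\times\mathcal S\to\mathcal A_i$. Together these maps form a joint policy $\pi_k$. Let $V^\pi$ be the expected return of $\pi$ and $V^*$ the optimal return. For a known number $K$ of episodes and $T=KH$, the regret is
\[
R_T=\sum_{k=1}^K\big(V^*-V^{\pi_k}\big).
\]
Every term is nonnegative. The notation $\tilde O$ hides polylogarithmic factors, including powers of $\log M$, but no dependence on $|\mathcal S|$ or $|\mathcal A|$.

All players see the states. The three problems of \cite{xu2026} differ in what else they see.
\begin{itemize}
\item \emph{Problem A:} actions are private, and all players receive the same reward.
\item \emph{Problem B:} actions are public, and rewards are private and independent across players.
\item \emph{Problem C:} actions are private, and rewards are private and independent across players.
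\end{itemize}
A \emph{protocol} is a strategy for the team in Problem~C. Unlike \cite{xu2026}, we let the prior agreement include a shared random \emph{seed}. Corollary~\ref{cor:seed} removes the seed for classes with a finite cover, and the lower bounds allow it.

\subsection{Learners and Forecasters}

A \emph{centralized learner} maps its own random coins and a transcript of past episodes to the next joint policy. A transcript lists the states, the joint actions and one reward per step. We write $\rho(n)$ for a known upper bound on the learner's expected regret over $n$ episodes of the true MDP.

\begin{definition}[Forecasting cost]\label{def:D}
A \emph{forecaster} is a deterministic rule that maps a list of labelled state-action pairs to a function $q:\mathcal S\times\mathcal A\to[1/4,3/4]$. The rewards have \emph{forecasting cost} $D\ge1$ if the players know a forecaster and a number $D_h$ for each step $h$, with $\sum_hD_h\le D$, such that the following holds. Let $z_1,z_2,\dots$ be at most $K$ adaptively generated pairs, where $z_j$ receives a fresh Bernoulli label of mean $r_h(z_j)$. If $q_j$ is computed from the first $j-1$ labelled pairs, then
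\[
\E\sum_j\big(q_j(z_j)-r_h(z_j)\big)^2\le D_h .
\]
\end{definition}

If $r_h$ lies in a known set of $N$ functions, the Bayes mixture with a uniform prior has log-loss regret at most $\ln N$. Pinsker's inequality then gives $D_h=\frac12\ln N$. If the set consists of $[1/4,3/4]$-valued functions and only contains one within $K^{-1/2}$ of $r_h$ in sup norm, each label adds at most $16/(3K)$ to the relative entropy, so $D_h=\frac12\ln N+3$. Thus $D$ is controlled by the metric entropy of the reward class alone.

\section{Main Results}\label{sec:main}

\subsection{Simulating a Centralized Learner: \texttt{mSim}}

For a sufficiently large absolute constant $C$, set
\begin{gather*}
L=\lceil\log_2(1000MT)\rceil,\quad \kappa=\frac1{50L},\quad G=8L+1,\\
b=\lceil CL^7D^2\rceil,\quad m=Gb+1,\quad n=\lceil K/m\rceil .
\end{gather*}
The players build a transcript of $n$ episodes for the learner. Its trajectories are real. Its rewards, which we call \emph{labels}, are artificial.

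\paragraph{The subroutine $\mathrm{Play}(\pi)$}
The player executes her part of $\pi$ for $m$ episodes, and assumes that the others do the same. The first $Gb$ episodes form $G$ groups of $b$. For each group index $g$ she keeps a private copy of the $H$ forecasters across all calls, and feeds it her rewards from group $g$. Let $q^{g,u}_h$ be its step-$h$ forecast just before the $u$-th episode of that group in the current call. The last episode supplies the \emph{reference trajectory} $z_1,\dots,z_H$ of state-action pairs. Her \emph{private estimate} of $r_h(z_h)$ is
\begin{equation}\label{eq:estimate}
\operatorname*{median}_{g\in[G]}\ \frac1b\sum_{u=1}^b q_h^{g,u}(z_h).
\end{equation}

\paragraph{Generating labels}
Players could label each step by comparing their private estimates with a shared uniform variable. Every step would then risk a disagreement, and $m$ would have to grow polynomially with $K$. Instead, most labels come from a \emph{public forecast}: the step-$h$ forecaster applied to the step-$h$ labels already in the transcript. Its bias is corrected by rejection sampling, once per stretch of labels. A stretch ends when the bias has become noticeable. Since the public forecast learns, there are only $\tilde O(D)$ stretches.

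Algorithm~\ref{alg:sim} gives the details. One pass through its outer loop is a \emph{proposal}. A \emph{dyadic interval} is a set $\{(v-1)2^w+1,\dots,v2^w\}$ with $v\ge1$ and $w\ge0$. All random draws, including the learner's coins, come from the seed, and a fresh part of the seed is opened after each call to Play. Each player makes at least $n$ calls, so her actions are defined for $K$ episodes even if the players disagree.

\begin{algorithm}[t]
\caption{\texttt{mSim} (for each player; stop after $K$ episodes)}\label{alg:sim}
\begin{algorithmic}[1]
\STATE $Z\leftarrow$ the empty transcript.
\WHILE{$Z$ has fewer than $nH$ labels}
\STATE $Z'\leftarrow Z$ and $\Lambda\leftarrow1$.
\FOR{$j=1,2,\dots$}
\STATE If $Z'$ has no unlabelled step, get the learner's policy $\pi$ on $Z'$, call $\mathrm{Play}(\pi)$, and append the reference trajectory to $Z'$.
\STATE For the first unlabelled step of $Z'$, let $q_j$ be the public forecast based on $Z'$ and $s_j$ the private estimate.
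\STATE For each dyadic interval $I$ ending at $j$, draw $\tau_I$ uniformly from $[\kappa,2\kappa]$. Raise an alarm if $\|(s_u-q_u)_{u\in I}\|>\tau_I$.
\STATE Draw $U$ uniformly from $[0,1]$.
\IF{an alarm was raised or this is step $nH$ of $Z'$}
\STATE Give the step the label $\ind[U\le s_j]$ and leave the \textbf{for} loop.
\ENDIF
\STATE Give the step the label $y_j=\ind[U\le q_j]$.
\STATE $\Lambda\leftarrow\Lambda\cdot\Ber(y_j;s_j)/\Ber(y_j;q_j)$.
\ENDFOR
\STATE Draw $U'$ uniformly from $[0,1]$. If $U'\le\Lambda/3$, accept: $Z\leftarrow Z'$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
If the rewards have forecasting cost $D$, then with probability at least $1/2$, \texttt{mSim} has $R_T\le36\,m\,\rho(n)$.
\end{theorem}

\subsection{From Constant to High Probability: \texttt{mVote}}

A single disagreement in \texttt{mSim} may cause linear regret, and the players may not notice it. Our remedy is to compare recordings of past play. This requires no knowledge of what the other players did.

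A \emph{script} is a list of $N$ joint policies, of which each player stores only her own components. Its \emph{value} $W$ is the sum of their values, and its regret is $NV^*-W$. Any \emph{block} of $N$ consecutive episodes produces a script, since each player can record what she played. The team keeps an \emph{incumbent} script and holds elections between it and recorded \emph{challengers}.

In a ballot, each player plays her part of the script she favors. The resulting mixture may have any value, but all players measure the same value. A shared random threshold therefore makes their next votes unanimous with constant probability.

Let $\mathsf P$ be a protocol, $\beta$ a regret bound and $p\in(0,1)$. Set
\[
\iota=\lceil\log_2(4MT/p)\rceil,\quad \sigma=H\sqrt{2K\iota},\quad B=2\beta+36\sigma .
\]
Bad mixtures are cut short by a \emph{guard}. Let $w_0$ be the player's total reward from the incumbent at the start of the election. In a guarded block, her guard trips if her total after $k$ episodes is less than
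\begin{equation}\label{eq:guard}
(k/N)\,w_0-B-2\sigma .
\end{equation}
She then plays entries $k+1,\dots,N$ of the incumbent. Different players' guards may trip at different times. Each trial and each threshold in Algorithm~\ref{alg:vote} uses its own part of the seed.

\begin{algorithm}[t]
\caption{\texttt{mVote} (for each player; stop after $K$ episodes)}\label{alg:vote}
\begin{algorithmic}[1]
\STATE Let the incumbent be any script of length $1$.
\FOR{phase $N=1,2,4,\dots$}
\FOR{each of $\iota$ elections}
\STATE Play the incumbent, with total reward $w_0$.
\STATE \emph{Trial:} run the first $N$ episodes of a fresh copy of $\mathsf P$, guarded, with total reward $w_1$. Record what was played as the challenger.
\STATE $v\leftarrow\ind[w_1-w_0\ge16\sigma]$.
\FOR{each of $\iota$ ballots}
\STATE Play the challenger if $v=1$ and the incumbent if $v=0$, guarded, with total reward $w$.
\STATE Draw $\tau$ uniformly from $[4\sigma,12\sigma]$.
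\STATE $v\leftarrow\ind[w-w_0\ge\tau]$.
\ENDFOR
\STATE If $v=1$, the challenger becomes the incumbent.
\ENDFOR
\STATE Replace the incumbent by two consecutive copies of it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vote}
Suppose that, in the true MDP, $\mathsf P$ has $R_T\le\beta$ with probability at least $1/2$. Then with probability at least $1-p$, \texttt{mVote} has
\[
R_T\le24\,\iota^3\big(\beta+18H\sqrt{2K\iota}\big).
\]
\end{theorem}

\subsection{The Reduction}

\begin{theorem}\label{thm:main}
Consider Problem~C with a centralized learner of regret $\rho$ and rewards of forecasting cost $D$. Run \texttt{mVote} with $\mathsf P=\texttt{mSim}$ and $\beta=36m\rho(n)$. With probability at least $1-p$,
\begin{equation}\label{eq:main}
R_T=O\Big(\iota^3\big(m\,\rho(\lceil K/m\rceil)+H\sqrt{K\iota}\big)\Big),
\end{equation}
where $m=O(D^2\log^8(2MT))$. In particular, if $\rho(n)\le\sqrt{\Gamma n}$ with $\Gamma\ge H^2$, then $R_T=\tilde O(D\sqrt{\Gamma K})$.
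\end{theorem}

\begin{proof}
Theorems~\ref{thm:sim} and~\ref{thm:vote} give \eqref{eq:main}. If $K\ge m$, then $m\rho(n)\le\sqrt{2m\Gamma K}$. Otherwise $R_T\le HK\le\sqrt{m\Gamma K}$.
\end{proof}

In a \emph{linear MDP} \cite{jin2020}, $r_h$ and $\mathbb P_h$ are linear in a known feature $\phi(x,\bm a)\in\mathbb R^d$, with $\|\phi\|\le1$ and parameters of norm at most $\sqrt d$. The feature may depend on the joint action in any way.

\begin{corollary}\label{cor:linear}
In linear MDPs, Problem~C admits regret $\tilde O(d^2H^3\sqrt K)$ with probability at least $1-p$.
\end{corollary}

\begin{proof}
The normalized MDP is linear once a constant feature is appended. Zanette et al.\ \cite[Theorem~1 and the discussion after it]{zanette2020} give a centralized learner for linear MDPs with random rewards in $[0,1]$ and high-probability regret $\tilde O(dH^2\sqrt n)$. Taking failure probability $1/(nH)$ gives the same bound in expectation. Covering the reward parameters gives $D=\tilde O(dH)$. Apply Theorem~\ref{thm:main}.
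\end{proof}

Tabular MDPs are linear, so the $\sqrt T$ rate asked for in \cite{xu2026} is a special case. We make no claim that the resulting polynomial factors are optimal.

\begin{corollary}[No seed]\label{cor:seed}
Suppose the hypotheses of Theorem~\ref{thm:main} hold throughout a class $\mathcal C$, with one learner and one set of forecasters. Let $\mathcal C_0\subseteq\mathcal C$ be finite. Suppose each member of $\mathcal C$ is within $p/(4MT)$ of a member of $\mathcal C_0$, in every mean reward and in the total variation distance of every transition. Then a protocol without shared randomness satisfies \eqref{eq:main} with probability at least $1-p$ on each member of $\mathcal C$, with $\iota=O(\log(2MT|\mathcal C_0|/p))$.
\end{corollary}

\section{Problem C: An Exponential Separation}\label{sec:lower}

A centralized learner need not be able to predict rewards, so one might hope to remove $D$ from Theorem~\ref{thm:main}. This section shows that it cannot be removed.

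\subsection{Construction}

Fix $\eta\in(0,1)$ and a large integer $S$. Let $J=\lfloor S^{1-\eta}\rfloor$ and $J\le K\le e^{\sqrt S}$. Set
\begin{gather*}
\ell=\lceil2/\eta\rceil,\quad \varepsilon=\frac1{16\ell},\quad t=\lceil14\varepsilon^{-2}\ln(2KS)\rceil,\\
\mu=J/K,\qquad \delta=\sqrt\mu/4 .
\end{gather*}
Then $t=O_\eta(\log K)$, and $t\le S/2$ for large $S$.

The unknown parameter is $\theta\in\{\pm1\}^S$. A \emph{certificate} is a vector $c\in\{-1,0,1\}^S$ with exactly $t$ nonzero entries. It is \emph{valid} if $\langle c,\theta\rangle\ge\varepsilon t$. There are two players, their actions are certificates, and $H=2$.
\begin{itemize}
\item At step $1$ the mean reward is $1/2+\delta$ if both players name the same valid certificate, and $1/2$ otherwise. We call the extra $\delta$ the \emph{bonus}.
\item Whatever the actions, the next state is uniform on $[S]$ with probability $\mu$, and is a null state otherwise.
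\item At step $2$ the mean reward is $1/2+\varepsilon\theta_x$ in state $x\in[S]$ and $1/2$ in the null state, whatever the actions.
\end{itemize}
Either player can build a valid certificate from her rewards at $t$ distinct states. The obstacle is that they must build the same one.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ and all sufficiently large $S$, this family has forecasting cost $D=S$ and the following properties.
\begin{enumerate}
\item[(a)] For all $\theta$ and $n\le K$, one centralized learner has expected regret at most $\min\{\sqrt{tn},\,t\sqrt{K/J}\}$ over $n$ episodes. Teams in Problems~A and~B achieve the same bound.
\item[(b)] For uniformly random $\theta$, every protocol for Problem~C has $R_T=\frac14\sqrt{JK}$ with probability at least $1-2/S$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $K=J$, the regret is at most $t$ in Problems~A and~B, and is $K/4=2^{\Omega(t)}$ in Problem~C. Also, $\Gamma=t$ is logarithmic in $K$ while $J=\lfloor D^{1-\eta}\rfloor$. Since $\eta$ is arbitrary, no reduction can guarantee $\tilde O(D^a\sqrt{\Gamma K})$ with $a<1/2$.
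\end{remark}

The reduction treats the forecasters as a computational resource. That too is necessary.

\begin{corollary}\label{cor:crypto}
Suppose one-way functions exist. Then there are families of two-player MDPs with $H=2$, indexed by $\nu$-bit keys, with the following properties for every polynomial $K=K(\nu)$ and all large $\nu$.
\begin{enumerate}
\item[(a)] A polynomial-time centralized learner has expected regret $O(\nu)$.
\item[(b)] Some protocol for Problem~C has regret $\tilde O(\nu^3+\sqrt K)$ with high probability.
\item[(c)] For a random key, every polynomial-time protocol for Problem~C has $R_T=K/4$, except with negligible probability.
\end{enumerate}
\end{corollary}

On the other hand, asymmetry never costs more than an exponential.

\begin{proposition}\label{prop:exp}
Suppose $\rho(n)\le\alpha n$ for some known $n$ and $\alpha>0$. Then a protocol that uses no forecaster has, with probability at least $1-p$,
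\[
R_T\le3\alpha K+O\Big((3/2)^{nH}H\iota^2\big(n+H^2\iota/\alpha^2\big)\Big).
\]
\end{proposition}

\section{Auxiliary Results and Proof Sketches}\label{sec:aux}

This section states the lemmas behind the theorems. They are proved in the Appendix.

\subsection{The Ideal Run}

We compare \texttt{mSim} with an \emph{ideal run}, in which one controller executes Algorithm~\ref{alg:sim} for the whole team with three changes.
\begin{itemize}
\item It uses the true mean $r_j$ of the current step in place of $s_j$.
\item It also raises an alarm at any step that begins with $\Lambda\notin[1/2,2]$. We call such a proposal \emph{irregular}.
\item It continues past episode $K$ until the transcript is complete.
\end{itemize}
The players still receive rewards and compute private estimates $s^i_j$ by \eqref{eq:estimate}, but these have no effect on the ideal run. From the $n$-th call to Play onward, we redefine the private estimates to be the true means. Those estimates cannot affect the first $K\le nm$ episodes of \texttt{mSim}.

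Write $\Delta_j=r_j-q_j$. Let $\Delta_P$ and $\Delta_I$ be the vectors of these errors over a proposal $P$ and over an interval $I$ within it. Let $\mathcal Q$ consist of the proposals up to and including the first irregular one, or of all proposals if none is irregular.

\begin{lemma}[Ideal run]\label{lem:ideal}
The ideal run has the following properties.
\begin{enumerate}
\item[(a)] If each $X_P\ge0$ is determined before the acceptance test of $P$, then $\E\sum_PX_P\le9\,\E\sum_{P\text{ accepted}}X_P$.
\item[(b)] The final transcript has the law of $n$ episodes of the learner in the true MDP.
\item[(c)] An irregular proposal occurs with probability at most $0.02$.
\item[(d)] $\E\sum_P\|\Delta_P\|^2\le9D$ and $\E|\mathcal Q|=O(L^2D)$.
\end{enumerate}
\end{lemma}

\subsection{Agreement Among the Players}

The next lemma bounds the errors of all players by one sequence. This is what avoids a factor of $M$.

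\begin{lemma}[Common envelope]\label{lem:envelope}
In the ideal run, one can attach a number $e\ge0$ to each step of each reference trajectory, determined by the end of its call, such that
\[
\E\sum_P\|e_P\|^2\le36GD/b .
\]
With probability at least $0.999$, every private estimate of every player is within the corresponding $e$ of the true mean.
\end{lemma}

\begin{lemma}[Agreement]\label{lem:agree}
\texttt{mSim} and the ideal run can be coupled so that, with probability at least $0.85$, they play the same joint policies in the first $K$ episodes.
\end{lemma}

Roughly, only $\tilde O(D)$ comparisons are sensitive to the private estimates, and their total squared error is $\tilde O(D/b)$. By Cauchy--Schwarz, the chance of a disagreement is $\tilde O(D/\sqrt b)$. This explains the choice $b=\tilde\Theta(D^2)$.

\subsection{Guards and Elections}

In \texttt{mVote}, let $\mathcal E$ be the event that, for every player and every interval of episodes, her total reward is within $\sigma$ of the total value of the joint policies played. In an election, let $W_0$ and $W_1$ be the values of the incumbent and the challenger. A ballot whose block has value $W$ is \emph{decisive} if $|\tau-(W-W_0)|>2\sigma$.

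\begin{lemma}[Guard]\label{lem:guard}
Suppose $\mathcal E$ holds and the incumbent has regret at most $B$. In a guarded block:
\begin{enumerate}
\item[(a)] no guard trips after episode $k$ if the first $k$ episodes have regret at most $B$;
\item[(b)] the total regret is at most $4B$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Election]\label{lem:election}
Under the same hypotheses, an election with a decisive ballot ends unanimously, and the winning script has value at least $\max\{W_0,\,W_1-18\sigma\}$.
\end{lemma}

\subsection{Agreeing on a Certificate}

Let $\gamma=\exp(-\varepsilon^2t/2)$, so that $\gamma\le(2KS)^{-7}$.

\begin{lemma}[Certificates]\label{lem:cert}
Let $\theta$ be uniform on $\{\pm1\}^S$. Given $\theta$, let $X^1$ and $X^2$ be independent tables, each holding $\ell$ independent Bernoulli samples of mean $1/2+\varepsilon\theta_x$ for every $x\in[S]$. For any maps $f_1,f_2$ from tables to certificates,
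\[
\Pr\big[f_1(X^1)=f_2(X^2)\text{ and this is valid}\big]\le2\gamma^{1/7}.
\]
\end{lemma}

The few certificates that a player names often are unlikely to be valid. Hypercontractivity prevents the players from coinciding on the others.

\section{Comparison of Approaches}

In Problem~A, identical observations keep all copies of a learner in step. In Problem~B, a player can pass information through a visible deviation. Xu et al.\ \cite{xu2026} use these two mechanisms and turn to a fixed exploration schedule when both are missing.

Our protocols rebuild a version of each. \texttt{mSim} supplies the identical observations of Problem~A. \texttt{mVote} replaces the visible deviations of Problem~B by a collective choice between two scripts, which is visible whenever their values differ enough to matter.

The family of Section~\ref{sec:lower} defeats both. Its informative states rarely recur, so their rewards cannot be forecast accurately. Until the players first collect the bonus, all the scripts they can record have the same value, so there is nothing to vote with.

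\section{Discussion}

\subsection{What Is Not Settled}

The best possible factor in Theorem~\ref{thm:main} lies between $D^{1/2-o(1)}$ and $\tilde O(D)$. We do not determine its exponent. The lower bound is a worst case over classes, and particular classes such as linear MDPs may have a smaller price. The protocol also needs to know $K$, $D$ and $\rho$.

\subsection{Computation}

The reduction accesses the learner and the forecasters only through queries. It makes $O(T^2)$ queries per player in expectation (see the proof of Theorem~\ref{thm:sim}), so it is efficient whenever they are. The logarithmic factors are large and have not been optimized. The fixed seed of Corollary~\ref{cor:seed} is obtained non-constructively.

\section{Related Work}\label{sec:related}

\paragraph{Information Asymmetry}
The closest work is \cite{xu2026}, which builds on the bandit results of \cite{chang2021,chang2023}. Recent treatments of Problem~C for top-arm identification \cite{xutop} and heavy-tailed rewards \cite{feng2026} also explore on pre-agreed schedules. In the collision model, players can signal through collisions \cite{boursier2019} or coordinate through shared random thresholds \cite{bubeck2020}. Wang et al.\ \cite{wang2023} combine a shared seed with function approximation in Markov games. Their target is a coarse correlated equilibrium, which need not be optimal for a team.

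\paragraph{Replicability and Compression}
Rounding with shared random thresholds is a basic tool of replicable learning \cite{impagliazzo2022}, which has been extended to linear MDPs \cite{eaton2025}. There, each run controls its own environment. Here the states are common, but one player's disagreement corrupts everyone's data. Cutting a process into stretches of bounded divergence and rejection-sampling each stretch comes from the compression scheme of Barak et al.\ \cite{barak2013}, whose parties know their own distributions and communicate. Online regression as an oracle for decision making follows Foster and Rakhlin \cite{foster2020}. Corollary~\ref{cor:seed} is a union-bound derandomization in the style of Newman \cite{newman1991}.

\paragraph{Consensus and Its Limits}
The ballots adapt Rabin's common-coin agreement \cite{rabin1983} to a setting in which votes cannot be counted. The guard resembles the fallback rule of conservative bandits \cite{wu2016}. The use of hypercontractivity in Lemma~\ref{lem:cert} follows Bogdanov and Mossel's bound on extracting common random bits \cite{bogdanov2011}. Bun et al.\ \cite{bun2023} give a cryptographic obstruction to efficient replicability, similar in spirit to Corollary~\ref{cor:crypto}.

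\section{Conclusion}

When rewards can be forecast, a team that shares neither actions nor rewards can run any centralized learner. It keeps square-root regret, and the overhead in its size is polylogarithmic. Without forecasting, the team can be exponentially slower than one that shares either. It remains to find the exact exponent of $D$, and to decide whether the seed can be removed for arbitrary dynamics.

\appendices

\section{Proof of Lemma~\ref{lem:ideal} (Ideal Run)}

\begin{proof}
\textbf{(a)} Consider a step $j$ that is not the last of its proposal. It begins with $\Lambda\in[1/2,2]$. The interval $\{j\}$ passes its test, so $|\Delta_j|\le2\kappa$. The step multiplies $\Lambda$ by $1+\xi_j$, where $\xi_j=\Delta_j/q_j$ if $y_j=1$ and $\xi_j=-\Delta_j/(1-q_j)$ otherwise. Hence $|\xi_j|\le4|\Delta_j|\le1/3$, and $\Lambda\in[1/3,8/3]$ at all times.

The acceptance probability is therefore exactly $\Lambda/3$, and it is at least $1/9$. Thus $\E X_P\le9\,\E[X_P\ind[P\text{ accepted}]]$, and summing gives (a). At most $nH\le T$ proposals are accepted, so the expected number of proposals is at most $9T$.

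\textbf{(b)} Fix the learner's coins and the current transcript $Z$. Describe a proposal by its new reference trajectories, its thresholds and its labels. Successive proposals from $Z$ are independent and have a common law $Q$.

Let $Q^*$ be the law obtained with the same stopping rule when every label is drawn with its true mean. The two laws use the same kernels for trajectories, thresholds and the last label. Hence $dQ^*/dQ=\Lambda$. Acceptance with probability $\Lambda/3$ is then exact rejection sampling, and the accepted proposal has law $Q^*$.

Under $Q^*$, each trajectory is generated by the learner's policy and each label is a fresh sample of the true reward. The thresholds only determine stopping times. Concatenating the accepted proposals therefore gives the learner's true interaction with the MDP.

\textbf{(c)} If step $j$ is not the last, then $\{1,\dots,j\}$ is a disjoint union of at most $L$ dyadic intervals, all of which passed their tests. Hence $\sum_{u\le j}\Delta_u^2\le4\kappa^2L$.

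Since $\xi_u$ has conditional mean zero, $\Lambda$ is a martingale within the proposal. Its increments are bounded by the predictable quantities $8|\Delta_u|$, whose squares sum to at most $256\kappa^2L$. By the maximal Azuma--Hoeffding inequality, $\Lambda$ leaves $[1/2,2]$ with probability at most
\begin{equation}\label{eq:exit}
2\exp\!\big(-1/(2048\kappa^2L)\big)\le2e^{-L}.
\end{equation}
Summing over proposals gives at most $18Te^{-L}\le0.02$.

\textbf{(d)} By (b), Definition~\ref{def:D} applies to the public forecasts along the final transcript. So $\E\sum_{P\text{ accepted}}\|\Delta_P\|^2\le D$, and (a) gives the first claim.

Every accepted regular proposal except the last ends with a failed interval test, and so has $\|\Delta_P\|>\kappa$. By (a), the expected number of regular proposals is at most $9(1+D/\kappa^2)$. The set $\mathcal Q$ contains at most one irregular proposal.
\end{proof}

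\section{Proof of Lemma~\ref{lem:envelope} (Common Envelope)}

\begin{proof}
Put $e=0$ from the $n$-th call onward. Consider step $h$ of an earlier call. Let $\mathcal G$ be the public history at the end of that call, consisting of all states, joint actions and seed values used so far.

Private rewards do not influence the ideal run. Given $\mathcal G$, they are therefore independent Bernoulli variables, with the same means for all players. Let $\bar q^{\,i,g}$ be player $i$'s group-$g$ average in \eqref{eq:estimate}, and define
\[
e^2=4\sum_{g=1}^G\E\big[(\bar q^{\,i,g}-r_h(z_h))^2\mid\mathcal G\big].
\]
This does not depend on $i$.

Given $\mathcal G$, the $G$ averages of a player are independent. By Markov's inequality, each errs by more than $e$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-G/8}\le e^{-L}$. A union bound over $M$ players and at most $T$ steps gives failure probability at most $0.001$.

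For the second moment, convexity gives
\[
(\bar q^{\,i,g}-r_h(z_h))^2\le\frac1b\sum_{u=1}^b\big(q_h^{g,u}(z_h)-r_h(z_h)\big)^2 .
\]
Condition on the full history before the $u$-th episode of group $g$. This fixes $q_h^{g,u}$ and the policy. The step-$h$ pair of that episode then has the same law as $z_h$. So each term has the same expectation as the forecaster's squared error on its own next input.

Each private forecaster receives $(n-1)b\le K$ inputs in the first $n-1$ calls. By Definition~\ref{def:D}, the expected sum of $e^2$ over all calls and steps is at most $4GD/b$. Each step of each call belongs to at most one accepted proposal. Lemma~\ref{lem:ideal}(a) finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:agree} (Agreement)}

\begin{proof}
In the ideal run, clip each private estimate $s_j^i$ to $[r_j-e_j,\,r_j+e_j]$. It stays in $[1/4,3/4]$. By Lemma~\ref{lem:envelope}, clipping changes nothing with probability at least $0.999$.

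Let each player evaluate every comparison of the ideal run with her clipped estimates in place of the true means. She uses the ideal run's transcript and random draws. A \emph{mismatch} is a comparison at which some player's answer differs from the ideal one.

Couple \texttt{mSim} to the ideal run by using the same seed, and the same states and rewards for as long as the joint policies agree. Suppose clipping changes nothing, no proposal is irregular, and no mismatch occurs in $\mathcal Q$. Then, by induction, every player holds the ideal run's transcript throughout the first $K$ episodes. It remains to bound the probability of a mismatch in $\mathcal Q$.

Put $X=\E\sum_P\|\Delta_P\|^2$ and $Y=\E\sum_P\|e_P\|^2$. We sum the conditional probabilities of a mismatch over the three kinds of comparison that use private estimates.

\emph{Interval tests.} Every player's statistic on $I$ is within $\|e_I\|$ of $\|\Delta_I\|$. A mismatch thus has probability at most $2\|e_I\|/\kappa$. It is impossible unless $\|\Delta_I\|+\|e_I\|\ge\kappa$. In either case its probability is at most
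\[
2\kappa^{-2}\|e_I\|\big(\|\Delta_I\|+\|e_I\|\big).
\]
Each step of a proposal lies in at most $L$ tested intervals. By Cauchy--Schwarz, the total is at most
\begin{equation}\label{eq:mis1}
2L\kappa^{-2}\big(\sqrt{XY}+Y\big).
\end{equation}

\emph{Last labels.} The last label of $P$ causes a mismatch with probability at most $2\|e_P\|$. The total over $\mathcal Q$ is at most
\begin{equation}\label{eq:mis2}
2\sqrt{Y\,\E|\mathcal Q|}.
\end{equation}

\emph{Acceptance tests.} Let $\Lambda^i$ be player $i$'s likelihood ratio for $P$. Then
\[
\ln\frac{\Lambda^i}{\Lambda}=\sum_j\ln\frac{\Ber(y_j;s_j^i)}{\Ber(y_j;r_j)},
\]
where the sum omits the last step. The function $u\mapsto\min\{1,e^u/3\}$ is $1$-Lipschitz. So a mismatch has probability at most $2\max_i|\ln(\Lambda^i/\Lambda)|$.

The $j$-th term has absolute value at most $4e_j$. The quantities $s_j^i,r_j,q_j,e_j$ are all fixed before $y_j$ is drawn. The conditional mean of the term is $\psi(s_j^i)-\psi(r_j)$, where $\psi(s)=q_j\ln s+(1-q_j)\ln(1-s)$. Since $\psi'(s)=(q_j-s)/(s(1-s))$, this mean has absolute value at most $6e_j(|\Delta_j|+e_j)$.

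Let $F^i$ be the sum of the terms after subtracting their conditional means. Condition on the history at the start of $P$, which determines whether $P\in\mathcal Q$. For any fixed $\lambda>0$, Hoeffding's lemma and optional stopping give
\[
\E\exp\big(\pm\lambda F^i-8\lambda^2\|e_P\|^2\big)\le1 .
\]
Summing over the $2M$ choices of player and sign, and applying Jensen's inequality, we get
\[
\E\max_i|F^i|\le\frac{\ln(2M)}{\lambda}+8\lambda\,\E\|e_P\|^2 .
\]
Now sum over $\mathcal Q$, use $\ln(2M)\le L$, and optimize $\lambda$. The acceptance tests contribute at most
\begin{equation}\label{eq:mis3}
12\big(\sqrt{XY}+Y\big)+4\sqrt{8LY\,\E|\mathcal Q|}.
\end{equation}

By Lemmas~\ref{lem:ideal} and~\ref{lem:envelope}, we have $X\le9D$, $\E|\mathcal Q|=O(L^2D)$ and $Y=O(1/(CL^6D))$. The implied constants do not depend on $C$. So each of \eqref{eq:mis1}--\eqref{eq:mis3} is $O(C^{-1/2})$. For large $C$ their sum is at most $0.1$. The coupling then fails with probability at most $0.001+0.02+0.1<0.15$.
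\end{proof}

\section{Proof of Theorem~\ref{thm:sim}}

\begin{proof}
In the ideal run, a call $\mathrm{Play}(\pi)$ has regret $m(V^*-V^\pi)$. The calls made in accepted proposals are exactly those that supply the $n$ episodes of the final transcript. By Lemma~\ref{lem:ideal}(b), their expected regret is at most $m\rho(n)$. By Lemma~\ref{lem:ideal}(a), the whole ideal run has expected regret at most $9m\rho(n)$.

By Markov's inequality, this regret exceeds $36m\rho(n)$ with probability at most $1/4$. The ideal run lasts at least $K$ episodes. By Lemma~\ref{lem:agree}, \texttt{mSim} satisfies the bound with probability at least $0.85-0.25>1/2$.

We also record the query count. The argument for \eqref{eq:exit} applies to a player's own $\Lambda$ in \texttt{mSim}, stopped when it leaves $[1/2,2]$, whether or not the players agree. So she accepts each proposal with probability at least $(1-2e^{-L})/6\ge1/7$. She makes at most $7T$ proposals in expectation, each of at most $T$ steps. Her private estimates need $O(T)$ further queries.
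\end{proof}

\section{Proofs of Lemmas~\ref{lem:guard} and~\ref{lem:election}}

\begin{proof}
\emph{(Lemma~\ref{lem:guard}.)} On $\mathcal E$, every player has $NV^*-B-\sigma\le w_0\le NV^*+\sigma$. Her threshold \eqref{eq:guard} therefore lies in
\[
[\,kV^*-2B-3\sigma,\ kV^*-B-\sigma\,].
\]
If the first $k$ episodes have regret at most $B$, her total is at least $kV^*-B-\sigma$. This proves (a).

For (b), let $k$ be the first time, if any, at which the regret of the block exceeds $2B+4\sigma$. At that time it is at most $2B+4\sigma+H$. Every player's total is below $kV^*-2B-3\sigma$, so every guard has tripped. The rest of the block follows the incumbent and adds regret at most $B$. Since $H\le\sigma$, the total is at most $3B+5\sigma\le4B$.
\end{proof}

\begin{proof}
\emph{(Lemma~\ref{lem:election}.)} Each player's $w_1-w_0$ is within $2\sigma$ of $W_1-W_0$. In a ballot, her $w-w_0$ is within $2\sigma$ of $W-W_0$. In particular, the votes agree after a decisive ballot.

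If all votes are $0$, the next block is the incumbent, whatever the guards do. Then $w-w_0\le2\sigma<\tau$, and all votes remain $0$.

Suppose all votes are $1$ and $W_1-W_0\ge14\sigma$. The challenger then has regret at most $B$, as do its prefixes. By Lemma~\ref{lem:guard}(a), no guard trips. So $w-w_0\ge12\sigma\ge\tau$, and all votes remain $1$.

There are three cases.
\begin{itemize}
\item If $W_1-W_0<14\sigma$, all initial votes are $0$ and the incumbent wins.
\item If $W_1-W_0\ge18\sigma$, all initial votes are $1$ and the challenger wins.
\item Otherwise both unanimous outcomes persist once reached, and a decisive ballot reaches one of them.
\end{itemize}
In each case the winner has value at least $\max\{W_0,\,W_1-18\sigma\}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:vote} and Corollary~\ref{cor:seed}}

\begin{proof}
\emph{(Theorem~\ref{thm:vote}.)} A player's return in episode $k$ lies in $[0,H]$ and has conditional mean $V^{\pi_k}$. By the maximal Azuma--Hoeffding inequality, all her centered partial sums are at most $\sigma/2$ in absolute value, except with probability $2e^{-\iota}$. Hence $\Pr[\mathcal E]\ge1-2Me^{-\iota}$.

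Each threshold $\tau$ is uniform on an interval of length $8\sigma$ and independent of the past. So each ballot is decisive with conditional probability at least $1/2$.

Call a trial \emph{good} if its regret is at most $\beta$ up to the first time a guard trips, or up to its end if none trips. Until that time the trial is a run of $\mathsf P$. Since regret is nondecreasing, each trial is good with conditional probability at least $1/2$.

There are at most $K$ elections and at most $K$ phases. So, except with probability $2Me^{-\iota}+2K2^{-\iota}\le p$, the following all hold: the event $\mathcal E$ occurs, every completed election has a decisive ballot, and every completed phase has a good trial. Assume this from now on.

We claim that the incumbent always has regret at most $B$. Initially its regret is at most $H\le B$. By Lemma~\ref{lem:election}, its regret does not increase within a phase. By Lemma~\ref{lem:guard}(a), no guard trips in a good trial, so that challenger has regret at most $\beta$. By Lemma~\ref{lem:election}, the phase ends with an incumbent of regret at most $\beta+18\sigma=B/2$. Doubling it gives regret at most $B$, which proves the claim.

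By Lemma~\ref{lem:guard}(b), every block has regret at most $4B$, including a truncated last block. At most $\iota$ phases begin, and each has $\iota(\iota+2)$ blocks. Hence $R_T\le12\iota^3B$, which is the stated bound.
\end{proof}

\begin{proof}
\emph{(Corollary~\ref{cor:seed}.)} Apply Theorem~\ref{thm:main} with failure probability $p/(4|\mathcal C_0|)$. Fix a member of $\mathcal C_0$. By Markov's inequality, the seeds for which the conditional failure probability exceeds $p/2$ have probability at most $1/(2|\mathcal C_0|)$. So some seed has failure probability at most $p/2$ on every member of $\mathcal C_0$. Fix that seed.

Now take any member of $\mathcal C$ and a nearby member of $\mathcal C_0$. Their runs can be coupled to coincide except with probability $(M+1)T\cdot p/(4MT)\le p/2$. The values of any policy in the two MDPs differ by at most $2H^2p/(4MT)$. So the regrets of coinciding runs differ by at most $H$.
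\end{proof}

\section{Proof of Lemma~\ref{lem:cert} (Certificates)}

We use the following case of the hypercontractive inequality \cite[Chapter~9]{odonnell2014}. Let $\theta$ be uniform on $\{\pm1\}^S$, and obtain $\theta'$ by flipping each coordinate independently with probability $1/4$. Then every real function $g$ satisfies
\begin{equation}\label{eq:hyper}
\E\big[\E[g(\theta')\mid\theta]^2\big]\le\big(\E|g(\theta')|^{5/4}\big)^{8/5}.
\end{equation}

\begin{proof}
Let $P_\pm$ be the law of the $\ell$ samples at a state $x$ with $\theta_x=\pm1$. The likelihood ratios between $P_+$ and $P_-$ are at most $(1+8\varepsilon)^\ell\le e^{1/2}<3$. So $Q_\pm=\frac32P_\pm-\frac12P_\mp$ are probability distributions, and $P_\pm=\frac34Q_\pm+\frac14Q_\mp$. Thus $X^1$ can be generated from $\theta'$ alone.

For a certificate $c$, define
\begin{align*}
a_c(\theta)&=\Pr[f_1(X^1)=c\mid\theta],\\
b_c(\theta)&=\Pr[f_2(X^2)=c\mid\theta],
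\end{align*}
and let $\bar a_c=\E a_c(\theta)$. Apply \eqref{eq:hyper} to $g(\theta')=\Pr[f_1(X^1)=c\mid\theta']$. Since $0\le g\le1$, this gives $\E a_c^2\le\bar a_c^{8/5}$.

Call $c$ \emph{heavy} if $\bar a_c\ge\sqrt\gamma$ and \emph{light} otherwise. There are at most $\gamma^{-1/2}$ heavy certificates. By Hoeffding's inequality, each is valid with probability at most $\gamma$. So heavy certificates contribute at most $\sqrt\gamma$.

For light certificates we drop the requirement of validity. By conditional independence, Cauchy--Schwarz and $\sum_cb_c^2\le1$, they contribute at most
\[
\E\sum_{c\text{ light}}a_cb_c\le\Big(\sum_{c\text{ light}}\bar a_c^{8/5}\Big)^{1/2}\le\gamma^{3/20}.
\]
Finally, $\gamma^{1/2}+\gamma^{3/20}\le2\gamma^{1/7}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}
\emph{(Theorem~\ref{thm:lower}.)} Each of the two steps has at most $2^S$ possible reward functions, so $D=S$ is a valid forecasting cost. Valid certificates exist. Hence an episode has regret $0$ if the bonus is collected and $\delta$ otherwise.

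\textbf{(a)} The learner waits until it has seen $t$ distinct states of $[S]$. At each of them it sets $c_x=2y-1$, where $y$ is the first reward seen there. It then plays $(c,c)$ forever.

Since $t\le S/2$, the expected wait is at most $2t/\mu$ episodes. The $t$ products $c_x\theta_x$ are independent signs with mean $2\varepsilon$. By Hoeffding's inequality, $c$ is invalid with probability at most $\gamma$.

In Problem~A, both players compute the same $c$. In Problem~B, player~1 plays her certificate and player~2 copies it from the next episode on. In all three cases the expected regret over $n\le K$ episodes is at most
\[
\delta\min\{n,\ 2t/\mu+1+\gamma K\}\le\delta\min\{n,\ 3t/\mu\}.
\]
The right side is at most $\delta\sqrt{3tn/\mu}\le\sqrt{tn}$. It is also at most $3\delta t/\mu\le t\sqrt{K/J}$.

\textbf{(b)} Consider the \emph{null MDP}, in which the step-$1$ reward is always a fair coin. Couple it with the true MDP until the players first name the same valid certificate. The probability that this ever happens is the same in both, so we bound it in the null MDP.

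The sequence of states is independent of the actions and of $\theta$. Some state of $[S]$ is visited more than $\ell$ times with probability at most
\[
S\,(K\mu/S)^{\ell+1}\le S^{1-\eta(\ell+1)}\le1/S .
\]
Fix a state sequence in which this does not happen. Fix also the seed, the private coins and the step-$1$ rewards. All of these are independent of $\theta$.

Player $i$'s step-$2$ rewards can be read from a table $X^i$ as in Lemma~\ref{lem:cert}. In the null MDP, nothing she observes depends on the other player's actions. Her certificate in any given episode is therefore a function of $X^i$. By Lemma~\ref{lem:cert}, the players name the same valid certificate in that episode with probability at most $2\gamma^{1/7}\le1/(KS)$.

Summing over episodes, the bonus is ever collected with probability at most $2/S$. Otherwise $R_T=\delta K=\frac14\sqrt{JK}$.
\end{proof}

\begin{proof}
\emph{(Corollary~\ref{cor:crypto}.)} Build the family with $\eta=1/2$, $S=4^\nu$ and $2^\nu$ episodes. Then $\mu=1$, $\delta=1/4$ and $t=O(\nu)$. We play only its first $K(\nu)\le2^\nu$ episodes. Certificates are written as lists of their nonzero entries.

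One-way functions yield a family of efficiently computable functions $[S]\to\{\pm1\}$ with $\nu$-bit keys that no polynomial-time oracle algorithm distinguishes from a uniformly random function with non-negligible advantage \cite{hill1999,ggm1986}. Restrict $\theta$ to this family.

Part (a) follows from Theorem~\ref{thm:lower}(a), whose learner is efficient. The restricted family has $D=\nu$, so \eqref{eq:main} gives (b).

For (c), oracle access to $\theta$ suffices to simulate a polynomial-time protocol and to check whether it ever collects the bonus. For uniformly random $\theta$, this has probability at most $2/S$ by the proof of Theorem~\ref{thm:lower}(b). So it has negligible probability for a random key.
\end{proof}

\begin{proof}
\emph{(Proposition~\ref{prop:exp}.)} Let $N$ be the least multiple of $n$ that is at least $648H^2\iota/\alpha^2$, and redefine $\sigma=H\sqrt{2N\iota}$. Then $18\sigma\le\alpha N$.

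Starting from any script of length $N$, hold $\lceil2\iota(3/2)^{nH}\rceil$ elections as in Algorithm~\ref{alg:vote}, without guards. In each trial, run the learner for $n$ episodes with fair coins from the seed in place of rewards. Then repeat its $n$ policies to fill the block. All players feed the learner the same transcript, so they agree during the trial. After the last election, repeat the incumbent.

With true rewards, the learner has regret at most $2\alpha n$ with probability at least $1/2$. The true law of its transcript has density at most $(3/2)^{nH}$ with respect to the law with fair coins. So each challenger has regret at most $2\alpha N$ with conditional probability at least $\frac12(2/3)^{nH}$.

If the elections do not finish within $K$ episodes, the second term of the bound covers the regret. Otherwise, except with probability $2MKe^{-4\iota}+K2^{-\iota}+e^{-\iota}\le p$, three things hold. Every player's total in every block is within $\sigma$ of its value, every election has a decisive ballot, and some challenger has regret at most $2\alpha N$.

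Without guards, the proof of Lemma~\ref{lem:election} uses only the first two of these facts. So the final incumbent has regret at most $3\alpha N$. Its complete repetitions cost at most $3\alpha K$. The remaining $O(\iota^2(3/2)^{nH})$ blocks cost at most $HN$ each.
\end{proof}

\end{document}
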